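\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\id}{\mathit{id}}

\title{Coalgebraic Logic Programming:\\
a Short Proof of Soundness and Completeness\\ up to Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Komendantskaya, Power and Schmidt justify the derivation algorithm of CoALP
by a theorem of soundness and completeness relative to coalgebraic
semantics. We give a short, elementary proof that covers all logic programs,
finite and infinite coinductive trees, and finite and infinite derivations.
The printed statement needs correcting: trees must be compared up to
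substitution, not just up to renaming, and a derivation step must keep the
bindings of existential variables. Counterexamples show that both points are
unavoidable. So corrected, the theorem follows from two small lemmas and one
construction, which adds an or-node at a time. We also prove directly the
accompanying correspondence between lax coalgebras for an endofunctor and for
its cofree comonad, over a locally ordered category with finite enriched
colimits.
\end{abstract}

\section{Introduction}

A logic program may compute something of interest without ever reaching a
refutation. The usual example is \texttt{Stream}:
\begin{eqnarray*}
\mathtt{bit(0)} & \gets & \\
\mathtt{bit(1)} & \gets & \\
\mathtt{stream(scons(x,y))} & \gets & \mathtt{bit(x)},\ \mathtt{stream(y)}
\end{eqnarray*}
The goal $\mathtt{stream(x)}$ has no refutation, but its partial answers
describe ever longer prefixes of a stream.

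Building on~\cite{KP11}, Komendantskaya, Power and Schmidt~\cite{KPS} give two
accounts of such computations. In the semantic one, a coalgebra $\bar p$ sends
an atom to the tree of all clause instances that can be attached below it. In
the operational one, CoALP, a \emph{coinductive tree} is grown by term
matching, and a \emph{coinductive derivation} moves between such trees by most
general unifiers (mgu's). Their main theorem, \emph{Soundness and Completeness
of coinductive derivations}~\cite[Section~4.1]{KPS}, links the two. For an
atomic goal $G$, it makes the following assertions.
\begin{itemize}
\item[(S)] Each tree reached with partial answer $\theta$ has a coinductive
subtree that is a derivation subtree of $\bar p(G\theta)$.
\item[(C)] Suppose that finite derivation subtrees $T_n$ of
$\bar p(G\theta_0\cdots\theta_n)$ form a chain under substitution. Then one
coinductive derivation computes the $\theta_n$ and passes through trees whose
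coinductive subtrees contain the $T_n$, up to renaming.
\end{itemize}

Taken literally, each assertion fails for a program with one clause; see
Example~\ref{ex:fail}. The argument in~\cite{KPS} shows what is meant. For
(S), it assumes that the subtree has finitely many variables. For (C), it
follows an earlier proof, about non-deterministic derivations, in which $T_n$
is obtained from a derivation by a final substitution. We make these
substitutions explicit, and prove the resulting Theorem~\ref{thm:main} with no
restriction on the program or the chain. Throughout, a derivation step keeps
the bindings of existential variables, as it must
(Example~\ref{ex:exist}), and an atom repeated in a clause body counts once,
as it does in the semantics. Corollary~\ref{cor:literal} gives conditions under
which the printed form follows.

The proof is simple because it compares coinductive trees only with each
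other. We record the choices made by $T_n$ in a single substitution $\tau$, so
that $T_n$ becomes part of a tree $\T(\tau)$ of the operational kind. The
derivation then follows $\tau$, staying more general than it and gaining one
prescribed or-node with each mgu. We need no $SLD$- or non-deterministic
derivations, no Herbrand models, and no case distinction between finite and
infinite trees. Moreover, the mgu's are constructed, whereas~\cite{KPS} asserts
that a finite tree can be built by derivation steps.

The ingredients have precedents. Trees indexed by a substitution, with
existential variables named by their addresses, are due to Johann,
Komendantskaya and Komendantskiy, and our Lemma~\ref{lem:subst} is the easy
inclusion in their Theorem~4.1~\cite{JKK}. Lemma~\ref{lem:step} is one step of
Robinson's lifting argument~\cite{Rob}, and letting a proof tree guide a
derivation is in the spirit of St\"ark's completeness proof for
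$SLD$-resolution~\cite{Sta}. The closest later result is the soundness and
completeness of \emph{successful} tree derivations for least Herbrand
models~\cite{KJS}. Constructive forms of completeness are discussed
in~\cite{KSH}, and other semantics for coinductive trees in~\cite{BZ,KP18}.
What we add is the corrected statement and the direct argument for arbitrary
chains.

Section~\ref{sec:trees} defines the trees, and Section~\ref{sec:main} proves the
theorem. The principal abstract result of~\cite{KPS}, on lax coalgebras, plays
no part in that proof. It is derived there from three propositions and a
theorem of Kelly~\cite{Kel}; in Section~\ref{sec:lax} we obtain it from one
lemma. Section~\ref{sec:concl} concludes.

\section{Logic Programs and their Trees}\label{sec:trees}

We first describe the semantic trees and then the operational ones.

\subsection{Background Definitions}

Terms, atoms and clauses are as in~\cite{Llo}. Fix a logic program $P$, that
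is, a finite set of clauses, and an atomic goal $G$ with variables in
$X=\{x_1,x_2,\ldots\}$. A variable of a clause is \emph{existential} if it
occurs in the body but not in the head. Substitutions act on the right and, as
in~\cite{KPS}, may move infinitely many variables.

The only result we quote is the unification theorem~\cite{Rob}: if two atoms
have a unifier, then they have a unifier $\mu$, mentioning only their own
variables, such that every unifier has the form $\mu\gamma$. By an \emph{mgu}
we mean such a $\mu$.

All our trees alternate between and-nodes, which are labelled by atoms, and
or-nodes. The root is an and-node, and a subtree always contains the root.

\begin{definition}
A \emph{derivation subtree} contains at most one child of each of its
and-nodes, and all children of each of its or-nodes. It is a
\emph{coinductive subtree} if it contains a child of each of its and-nodes that
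has a child in the whole tree.
\end{definition}

Every derivation subtree extends to a coinductive subtree: choose the missing
children level by level.

\subsection{Semantic Trees}

Let $At(m)$ be the set of atoms with variables among $x_1,\ldots,x_m$. The
coalgebra determined by $P$ has components
\[
p_m(A)=\bigl\{\,\{B_1\rho,\ldots,B_k\rho\}\subseteq At(m)\ :\
(H\gets B_1,\ldots,B_k)\in P,\ H\rho=A\,\bigr\},
\]
where $A\in At(m)$ and $\rho$ ranges over substitutions. The map $\bar p_m$ is
the coalgebra map from $(At(m),p_m)$ to the cofree coalgebra on $At(m)$ that
lifts the identity. Its defining equations say that $\bar p_m(A)$ unfolds to
the following tree. The root is $A$; an and-node labelled $B$ has one child for
each $\beta\in p_m(B)$; and that child has one child for each atom in $\beta$.

The \emph{trace} of a node is the sequence $A_0,\beta_1,A_1,\ldots$ read along
the path to it from the root. An and-node contributes its label, and an or-node
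contributes the set of labels of its children. Distinct nodes of $\bar p_m(A)$
have distinct traces, so we regard its subtrees $T$ as sets of traces. Then
$T\theta$ is obtained by applying $\theta$ to every entry of every trace.

\subsection{Coinductive Trees and Derivations}

Nodes of coinductive trees are named by \emph{addresses}. These are words
$c_1i_1c_2i_2\cdots$ in which each $c_j$ is a clause of $P$ and $i_j$ is a
position in its body. For each address $v$ ending in a clause $c$, and each
existential variable $y$ of $c$, we reserve a separate variable $y_v\notin X$.
Let $N$ consist of all the $y_v$ together with the variables of $G$.

\begin{definition}[cf.~\cite{JKK}]\label{df:tree}
For a substitution $\sigma$, the \emph{coinductive tree} $\T(\sigma)$ is
generated as follows.
\begin{itemize}
\item The root is the empty word, labelled $G\sigma$.
\item An and-node $w$ labelled $B$ has a child $v=wc$ for each clause
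$c=(H\gets B_1,\ldots,B_k)$ such that $B$ is an instance of $H$.
\item The children $v1,\ldots,vk$ of $v$ are labelled
$B_1\rho,\ldots,B_k\rho$, where $\rho$ is determined on the variables of $c$ by
\begin{equation}\label{eq:rho}
H\rho=B,\qquad y\rho=y_v\sigma\quad\mbox{for each existential variable $y$.}
\end{equation}
\end{itemize}
\end{definition}

\begin{definition}\label{df:der}
A \emph{coinductive derivation} is a finite or infinite sequence of steps
$\T(\sigma)\to\T(\sigma\mu)$ starting at $\T(\id)$. In each step, $\mu$ is an
mgu of some atom in $\T(\sigma)$ and the head of a fresh variant of a clause.
Here \emph{fresh} means that its variables lie outside $X\cup N$ and were used
in no earlier step. We call $\sigma$ the \emph{partial answer}.
\end{definition}

These are the derivations of~\cite{KPS}, with standardising apart made
explicit. The tree $\T(\id)$ is the coinductive tree for $G$. By
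Lemma~\ref{lem:subst} below, a step applies $\mu$ to the current tree and then
resumes term matching. The new nodes receive fresh existential variables: by
induction on steps, no label and no mgu mentions $y_v$ until $v$ is in the
tree.

If $P$ has no existential variables, then $\T(\sigma)$ depends only on
$G\sigma$, so one could instead rebuild the tree from its root after each step.
In general one cannot, as was noted in~\cite[Example~4.3]{JKK}.

\begin{example}\label{ex:exist}
Take the clauses $r\gets q(y)$ and $q(s(x))\gets$, and the goal $r$. The
semantic tree contains the proof of $r$ from $q(s(x_1))$. No substitution
changes $r$, so a tree rebuilt from its root with fresh variables would stop at
$q(y)$ for ever, and completeness would fail.
\end{example}

Bodies are lists in $\T(\sigma)$ but sets in $\bar p_m(A)$. Given a derivation
subtree $C$ of a coinductive tree, delete each and-node that repeats the label
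of a sibling on its left, together with its descendants;
compare~\cite[Definition~3]{KP18}. Write $|C|$ for the set of traces of the
remaining nodes. These nodes have distinct traces, so $|C|$ is just $C$ without
repetitions. We write $C\gamma$ for $C$ with $\gamma$ applied to its labels.

\section{Soundness and Completeness}\label{sec:main}

We begin with the reason why renamings do not suffice.

\begin{example}\label{ex:fail}
For the program $q(x)\gets q(y)$ and the goal $q(x_1)$, the tree $\T(\id)$ is a
single branch carrying infinitely many variables. It is its own only
coinductive subtree, and its labels lie in no $At(m)$. So (S) fails.

For the program $q(x)\gets$ over a signature with a constant $a$, take
$G=q(x_1)$, $\theta_0=\{x_1/a\}$ and $T_0=\bar p_0(q(a))$. An mgu can only
rename the root, so no derivation ever produces the atom $q(a)$. So (C) fails.
\end{example}

\subsection{Substitution and a Single Step}

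Write $\sigma\preceq\tau$ if $\sigma\gamma=\tau$ on $N$ for some $\gamma$. Then
also $\sigma\preceq\tau\delta$ for every substitution $\delta$.

\begin{lemma}\label{lem:subst}
Suppose $\sigma\gamma=\tau$ on $N$. Then each node of $\T(\sigma)$ is a node of
$\T(\tau)$, and a node labelled $B$ in $\T(\sigma)$ is labelled $B\gamma$ in
$\T(\tau)$.
\end{lemma}

\begin{proof}
Use induction on the address. At the root, $G\sigma\gamma=G\tau$. If $\rho$
solves~(\ref{eq:rho}) for $B$ and $\sigma$, then $\rho\gamma$ solves it for
$B\gamma$ and $\tau$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\sigma$ be the partial answer of a finite coinductive derivation, and let
$\sigma\preceq\tau$. If $w\in\T(\sigma)$ and $wc\in\T(\tau)$, then there is a
further step $\T(\sigma)\to\T(\sigma\mu)$ with $wc\in\T(\sigma\mu)$ and
$\sigma\mu\preceq\tau$.
\end{lemma}

\begin{proof}
Let $B$ be the label of $w$ in $\T(\sigma)$, and let $H$ be the head of a fresh
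variant of $c$. The label of $w$ in $\T(\tau)$ is $H\rho$ for some $\rho$.
Choose $\gamma$ with $\sigma\gamma=\tau$ on $N$. No variable of $H$ occurs in
$N\sigma$, so we may take $\gamma$ to agree with $\rho$ on $H$. By
Lemma~\ref{lem:subst}, $B\gamma=H\rho=H\gamma$. Hence $B$ and $H$ have an mgu
$\mu$, and $\gamma=\mu\gamma'$ for some $\gamma'$, which gives
$\sigma\mu\preceq\tau$. In $\T(\sigma\mu)$ the label of $w$ is $B\mu=H\mu$, so
$wc$ is a node.
\end{proof}

\subsection{The Main Theorem}

The substitutions $\theta_n$ below belong to the semantics. So they send
variables of $X$ to terms over $X$, and they fix all other variables.

\begin{theorem}[Soundness and Completeness up to substitution]\label{thm:main}
For every logic program $P$ and atomic goal $G$, the following hold.
\begin{enumerate}
\item Soundness. Let $\sigma$ be a partial answer, and let $C$ be any
derivation subtree of $\T(\sigma)$, for instance a coinductive subtree.
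Whenever the labels of $C\gamma$ lie in $At(m)$, the tree $|C\gamma|$ is a
derivation subtree of $\bar p_m(G\sigma\gamma)$. There are always such $m$ and
$\gamma$ with $\gamma$ a renaming on $G\sigma$. If $C$ has finitely many
variables, $\gamma$ may be taken to be a renaming on all of $C$.

\item Completeness. Let $\theta_0,\theta_1,\ldots$ be a finite or infinite list
of substitutions. For each $n$, let $T_n$ be a finite derivation subtree of
$\bar p_{m_n}(G\theta_0\cdots\theta_n)$, for some $m_n$, and suppose that
$T_n\theta_{n+1}\subseteq T_{n+1}$.\footnote{In~\cite{KPS} the hypothesis is
printed as $T_n\theta_n\subseteq T_{n+1}$. That form is covered too: apply the
theorem to the list $\theta_0,\theta_0,\theta_1,\theta_2,\ldots$.} Then one
coinductive derivation passes in turn through trees
$\T(\sigma_0),\T(\sigma_1),\ldots$, each reached in finitely many further steps
(possibly none), and these have coinductive subtrees $C_n$ such that, for some
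substitutions $\gamma_n$,
\[
G\sigma_n\gamma_n=G\theta_0\cdots\theta_n
\qquad\mbox{and}\qquad T_n\subseteq|C_n\gamma_n|.
\]
Indeed, $T_n=|S_n\gamma_n|$ for a finite derivation subtree $S_n\subseteq C_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Soundness.} The parent and children of an or-node of $C\gamma$ are
labelled by the head and body of a clause instance $c\rho\gamma$, all of whose
atoms lie in $At(m)$. So the set of its body atoms belongs to $p_m$ of its
head. Hence every trace of $C\gamma$ lies in $\bar p_m(G\sigma\gamma)$. After
repetitions are deleted, each and-node still has at most one child, and each
or-node has one child for each body atom. Thus $|C\gamma|$ is a derivation
subtree.

If $C$ has $m$ variables, let $\gamma$ rename them $x_1,\ldots,x_m$. If it has
infinitely many, let $\gamma$ rename those of $G\sigma$ as $x_1,\ldots,x_{m-1}$
and send all others to $x_m$.

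\medskip\noindent
\emph{Completeness.} We maintain a finite derivation with partial answer
$\sigma$, a finite derivation subtree $S$ of $\T(\sigma)$, viewed as a set of
addresses, and a substitution $\tau$. During stage $n$ they satisfy three
conditions:
\begin{itemize}
\item[(a)] $\sigma\preceq\tau$, so that $S$ also lies in $\T(\tau)$;
\item[(b)] $\tau$ fixes $y_v$ whenever $v\notin S$;
\item[(c)] the trace in $\T(\tau)$ of each node of $S$ belongs to $T_n$.
\end{itemize}
Stage $0$ begins with $\sigma=\id$, $\tau=\theta_0$, and only the root in $S$.
Stage $n+1$ begins by replacing $\tau$ with $\tau\theta_{n+1}$. This preserves
(a) and (b), and it gives (c) by Lemma~\ref{lem:subst} and
$T_n\theta_{n+1}\subseteq T_{n+1}$.

Within stage $n$, suppose that an and-node $w$ is a leaf of $S$ but its trace
has a child in $T_n$. That child is the body of an instance $c\rho$ of a clause
$c$, whose head is the label of $w$ in $\T(\tau)$. Put $v=wc$, and make the
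following move.
\begin{enumerate}
\item Replace $\tau$ with $\tau\delta$, where $\delta$ sends $y_v$ to $y\rho$
for each existential variable $y$ of $c$, and fixes all other variables. The
labels of $S$ in $\T(\tau)$ do not change, since by (c) their variables lie in
$X$. By (b) we now have $y_v\tau=y\rho$. So $\rho$ solves~(\ref{eq:rho}) for
$\tau$: the node $v$ lies in $\T(\tau)$, and its children are labelled by the
body of $c\rho$.
\item Extend the derivation by the step that Lemma~\ref{lem:step} provides for
$v$, and add $v$ and its children to $S$. The old nodes of $S$ survive the step
by Lemma~\ref{lem:subst}.
\end{enumerate}
Conditions (a)--(c) hold again. Each move enlarges $S$. By (c), addresses in
$S$ are no longer than the height of $T_n$, and there are finitely many such
addresses. So after finitely many moves none is possible, and the stage ends.

Let $\sigma_n$ and $S_n$ be the current $\sigma$ and $S$, and choose $\gamma_n$
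with $\sigma_n\gamma_n=\tau$ on $N$. By Lemma~\ref{lem:subst} and (c), all
traces of $S_n\gamma_n$ lie in $T_n$; in particular the roots agree.
Conversely, take an and-node of $S_n\gamma_n$ whose trace has a child in $T_n$.
As no move is possible, the node has a child. The trace of that child lies in
$T_n$, so it is the unique child available there. Each atom below it has a
leftmost occurrence, which is not deleted. Induction from the root now gives
$|S_n\gamma_n|=T_n$. Finally, let $C_n$ be any coinductive subtree of
$\T(\sigma_n)$ that extends $S_n$.
\end{proof}

\begin{example}
Add a constant $0$ to Example~\ref{ex:exist}, and let $T_0$ be the proof of $r$
from $q(s(0))$. The first move records $y_v\tau=s(0)$, and its mgu is trivial.
The second unifies $q(y_v)$ with a fresh head $q(s(z))$. The derivation has
thus found the more general proof of $r$ from $q(s(z))$, and $\gamma_0$ sends
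$z$ to $0$.
\end{example}

\subsection{When Renamings Suffice}

The printed forms (S) and (C) follow in the cases below.

\begin{corollary}\label{cor:literal}
Keep the notation and hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}
\item If $\T(\sigma)$ is finite, or if $P$ has no existential variables, then
for \emph{every} coinductive subtree $C$ of $\T(\sigma)$, the tree $|C|$ is a
derivation subtree of $\bar p(G\sigma)$ up to renaming.
\item Suppose that $T_n$ is most general: whenever $T_n=T'\gamma$ for a
derivation subtree $T'$ of the semantic tree of an instance of $G$, the trees
$T'$ and $T_n$ differ by a renaming. Then $|C_n|$ contains $T_n$ up to
renaming.
\item If $P$ has no existential variables, then $\T(\theta_0\cdots\theta_n)$
has a coinductive subtree $C$ with $T_n\subseteq|C|$. So for such programs (C)
holds whenever some derivation computes the given substitutions.
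\end{enumerate}
\end{corollary}

\begin{proof}
In (1), $C$ has finitely many variables. In (2), soundness shows that
$T'=|S_n|$ is, up to renaming, a derivation subtree of $\bar p(G\sigma_n)$. A
repetition remains one after substitution, so
$T_n=|S_n\gamma_n|\subseteq T'\gamma_n$, while $T'\gamma_n\subseteq T_n$ by (c).
Hence $T_n$ is a renaming of $T'\subseteq|C_n|$. In (3), $N$ consists of the
variables of $G$. By Lemma~\ref{lem:subst}, $S_n\gamma_n$ is a derivation
subtree of $\T(\theta_0\cdots\theta_n)$, and we extend it to $C$.
\end{proof}

\section{Lax Coalgebras and the Cofree Comonad}\label{sec:lax}

We now turn to the abstract result of~\cite[Section~3.3]{KPS}. This section is
independent of the previous ones, and maps compose from right to left.

Let $H$ be a locally ordered endofunctor on a locally ordered category
$\mathcal C$, with cofree comonad $K=C(H)$. So each object $L$ has a coalgebra
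$\zeta:KL\to HKL$ and a map $\epsilon:KL\to L$ with this property: for every
coalgebra $a:A\to HA$ and map $h:A\to L$, there is a unique coalgebra map
$h^\sharp:A\to KL$ with $\epsilon h^\sharp=h$. Put $\bar a=(\id_A)^\sharp$. On
maps $Kf=(f\epsilon)^\sharp$, and the comultiplication is $\bar\zeta$. By
uniqueness,
\[
Kf\circ\bar a=f^\sharp,\qquad\mbox{and}\qquad
h^\sharp g=(hg)^\sharp\ \mbox{ for each coalgebra map $g$.}
\]
A map $f:(A,a)\to(B,b)$ is \emph{oplax} if $Hf\circ a\le b\circ f$, and
likewise for $K$-coalgebras.

We understand finite colimits in the order-enriched sense, and use only one.
The \emph{collage} of $f:A\to B$ is an object $M$ with maps $i:A\to M$ and
$j:B\to M$ satisfying $i\le jf$, such that each pair $(h,k)$ with $h\le kf$ is
$(li,lj)$ for a unique $l$. In $Poset$ it is the disjoint union of $A$ and $B$,
with $u\in A$ placed below $u'\in B$ when $f(u)\le u'$. Using such an object to
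trade a lax map for two strict ones is a standard device of two-dimensional
monad theory; see~\cite{Lac} for the dual form.

\begin{lemma}\label{lem:collage}
Suppose $\mathcal C$ has collages. If $f:(A,a)\to(B,b)$ is oplax, and
$h:A\to L$ and $k:B\to L$ satisfy $h\le kf$, then $h^\sharp\le k^\sharp f$.
\end{lemma}

\begin{proof}
We have $Hi\circ a\le Hj\circ Hf\circ a\le Hj\circ b\circ f$. So the pair
$(Hi\circ a,\,Hj\circ b)$ induces a coalgebra $M\to HM$ for which $i$ and $j$
are coalgebra maps. Take $l$ with $li=h$ and $lj=k$. Then
$h^\sharp=l^\sharp i\le l^\sharp jf=k^\sharp f$.
\end{proof}

The case $f=\id$ shows that $K$ is locally ordered.

Now let $D$ be a locally ordered category. An object of
$Lax(D,H)\mbox{-}coalg_{oplax}$ is a locally ordered functor $J:D\to\mathcal C$
with a lax transformation $J\to HJ$. In other words, each $Jd$ carries an
$H$-coalgebra and each $Jf$ is oplax. The maps are the lax transformations with
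oplax components, ordered pointwise. The category
$Lax(D,K)\mbox{-}Coalg_{oplax}$ is given in the same way by coalgebras for the
comonad $K$.

\begin{theorem}\label{thm:lax}
If $\mathcal C$ has collages, for instance if it has finite enriched colimits,
and $H$ has a cofree comonad, then $a\mapsto\bar a$ induces an isomorphism
\[
Lax(D,H)\mbox{-}coalg_{oplax}\ \cong\ Lax(D,C(H))\mbox{-}Coalg_{oplax}.
\]
\end{theorem}

\begin{proof}
By the description above, it suffices to show that $a\mapsto\bar a$ is a
bijection between the two kinds of coalgebra on an object, and that it
preserves and reflects oplaxness.

The bijection is classical, and runs as follows. The maps
$\kappa=H\epsilon\circ\zeta:KL\to HL$ are natural in $L$, and
$\kappa\bar a=H\epsilon\circ H\bar a\circ a=a$. The map $\bar a$ is a
$K$-coalgebra, since $\epsilon\bar a=\id$ and
$\bar\zeta\bar a=\bar a^\sharp=K\bar a\circ\bar a$. Conversely, if $e$ is a
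$K$-coalgebra and $a=\kappa e$, then
\[
He\circ a=\kappa\circ Ke\circ e=\kappa\bar\zeta e=\zeta e .
\]
So $e$ is a coalgebra map with $\epsilon e=\id$, and hence $e=\bar a$.

If $f:(A,a)\to(B,b)$ is oplax, then Lemma~\ref{lem:collage} with $h=f$ and
$k=\id$ gives $Kf\circ\bar a\le\bar b\circ f$. Conversely, composing this
inequality with $\kappa$ gives $Hf\circ a\le b\circ f$.
\end{proof}

The case used in~\cite{KPS} has $\mathcal C=Poset$, with $D$ the opposite of
the Lawvere theory generated by the signature.

\section{Conclusions and Future Work}\label{sec:concl}

Up to substitution, the agreement between CoALP and its coalgebraic semantics
rests on two facts. A coinductive tree loses no node when it is instantiated,
and a node that some instance possesses can be reached by mgu's without passing
that instance. Guardedness is needed to make each step finite work for a
machine, but it is not needed for the theorem.

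Our derivation is guided by the given chain and may select any atom of the
current tree, as the definition in~\cite{KPS} permits. We have not considered
which chains can be followed under the fixed selection strategy of the
implementation described there, nor have we treated the full abstraction
results of that paper.

\begin{thebibliography}{99}

\bibitem{BZ} F.~Bonchi and F.~Zanasi.
Bialgebraic semantics for logic programming.
\emph{Logical Methods in Computer Science}, 11(1), 2015. arXiv:1502.06095.

\bibitem{JKK} P.~Johann, E.~Komendantskaya, and V.~Komendantskiy.
Structural resolution for logic programming.
In \emph{Technical Communications of ICLP}, 2015. arXiv:1507.06010.

\bibitem{Kel} G.~M. Kelly.
Coherence theorems for lax algebras and for distributive laws.
In \emph{Category Seminar}, Lecture Notes in Mathematics 420. Springer, 1974.

\bibitem{KJS} E.~Komendantskaya, P.~Johann, and M.~Schmidt.
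Structural resolution: a framework for coinductive proof search and proof
construction in Horn clause logic. arXiv:1511.07865.

\bibitem{KP11} E.~Komendantskaya and J.~Power.
Coalgebraic derivations in logic programming.
In \emph{CSL'11}, LIPIcs 12, pages 352--366, 2011.

\bibitem{KP18} E.~Komendantskaya and J.~Power.
Logic programming: laxness and saturation. arXiv:1608.07708.

\bibitem{KPS} E.~Komendantskaya, J.~Power, and M.~Schmidt.
Coalgebraic logic programming: from semantics to implementation.
\emph{Journal of Logic and Computation}, 26(2), 2016.
Our references are to the text of arXiv:1312.6568.

\bibitem{KSH} E.~Komendantskaya, M.~Schmidt, and J.~Heras.
Exploiting parallelism in coalgebraic logic programming. arXiv:1312.4454.

\bibitem{Lac} S.~Lack.
Limits for lax morphisms.
\emph{Applied Categorical Structures}, 13:189--203, 2005.

\bibitem{Llo} J.~W. Lloyd.
\emph{Foundations of Logic Programming}. Springer, 2nd edition, 1987.

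\bibitem{Rob} J.~A. Robinson.
A machine-oriented logic based on the resolution principle.
\emph{Journal of the ACM}, 12(1):23--41, 1965.

\bibitem{Sta} R.~F. St\"ark.
A direct proof for the completeness of SLD-resolution.
In \emph{CSL'89}, Lecture Notes in Computer Science 440. Springer, 1990.

\end{thebibliography}

\end{document}
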